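# Regret Lower Bounds for Linear Bandits with Adaptively Available Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the action sets of a linear contextual bandit are subsets of a known catalog of $N$ vectors in $\mathbb R^d$. If the subsets are fixed in advance, regret $\widetilde O(\sqrt{dT\log N})$ is attainable over $T$ rounds. We prove that no policy attains this rate when the availability of actions may react to past rewards. On an explicit catalog of $O(d^{4/3})$ actions, every policy has regret $\Omega(d^{2/3}\sqrt T)$, as if the actions were unrelated. More generally, suppose the action set is chosen $B\le(d/\log N)^{1/3}$ times. Then the minimax regret is $\widetilde\Theta(\min\{\sqrt{NT},\sqrt{BdT\log N}\})$, so it is optimal either to ignore the features or to discard all data at each change. The construction also applies to infinite catalogs. It separates adaptive from oblivious action sets for polynomial rewards, and it rules out the $\widetilde O(\sqrt{\gamma_TT})$ rate of kernel bandits under adaptive action sets, even on the unit interval.

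## 1 Introduction

In round $t=1,\dots,T$ of a linear contextual bandit, a learner is shown a set $D_t\subseteq\mathbb R^d$, picks $x_t\in D_t$, and observes
$$r_t=\langle x_t,\theta\rangle+\xi_t .$$
The vector $\theta$ is unknown with $\|\theta\|_2\le1$, and the $\xi_t$ are independent standard Gaussians. The regret is
$$R_T=\sum_{t=1}^T\Big(\sup_{x\in D_t}\langle x,\theta\rangle-\langle x_t,\theta\rangle\Big).$$

Li, Wang and Zhou (2019) and Li, Wang, Chen and Zhou (2021) determined the minimax regret up to iterated logarithms, for finite and infinite action sets respectively. Both papers assume that the sets are *oblivious*, meaning fixed before play. Their layered algorithms use this assumption to make the design independent of the noise.

This paper asks whether the assumption can be dropped under a mild form of adaptivity. All possible actions are listed in advance, and only their *availability* responds to the history. One might expect a martingale inequality for each action, followed by a union bound, to recover the oblivious rate. We show that no method recovers it.

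### 1.1 Definition of catalogs, rules and policies

A *catalog* is a closed subset $\mathcal X$ of the unit ball of $\mathbb R^d$. The horizon is divided into at most $B$ consecutive *epochs*. The learner knows both the catalog and the epochs.

At the start of each epoch, an *availability rule* chooses a nonempty closed subset of $\mathcal X$, which serves as $D_t$ throughout that epoch. The rule is a possibly randomized function of past actions and rewards. Taking $B=T$ lets the set change in every round. A *policy* chooses $x_t$ from the current and past action sets, past actions and rewards, and a private random seed.

Define
$$\mathfrak R(d,N,B,T)=\sup_{|\mathcal X|\le N,\ \text{epochs}}\ \inf_{\text{policy}}\ \sup_{\|\theta\|_2\le1,\ \text{rule}}\ \mathbb E[R_T].$$
As in the oblivious model, the inner supremum allows the action sets to be tailored to $\theta$. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log(dT)$.

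### 1.2 Existing work and our results

**Table 1.** Bounds on $\mathbb E[R_T]/\sqrt T$, up to powers of $\log(dT)$. Here $T\ge d^2$, and $N$ and $K$ lie between $d$ and $e^{cd}$.

| Action sets | Upper bound | Lower bound |
|---|---|---|
| Arbitrary infinite sets, oblivious or adaptive | $d$ | $d$ |
| $K$ arbitrary vectors, adaptive (Jin, 2026) | $d^{3/4}(\log K)^{1/4}$ | $d^{3/4}(\log K)^{1/4}$ |
| Catalog, oblivious | $\sqrt{d\log N}$ | $\sqrt{d\log N}$ |
| Catalog, adaptive | $\min\{\sqrt N,\ d^{3/4}(\log N)^{1/4}\}$ | **This paper:** $\min\{\sqrt N,\ d^{2/3}(\log N)^{1/3}\}$ |
| Catalog, adaptive, $B\le(d/\log N)^{1/3}$ | $\min\{\sqrt N,\ \sqrt{Bd\log N}\}$ | **This paper:** matching |

For arbitrary infinite sets the rate is $\widetilde\Theta(d\sqrt T)$, with or without adaptivity (Dani et al., 2008; Abbasi-Yadkori et al., 2011). For oblivious finite sets, the rate $\widetilde O(\sqrt{dT\log N})$ comes from the work of Auer (2002), Chu et al. (2011) and Li et al. (2019).

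Foster and Rakhlin (2020) asked what adaptivity costs when there are few actions. The closest work to ours is that of Jin (2026), who answered this question for an adversary that may create arbitrary feature vectors. Jin's hard actions are fresh Gaussian vectors tilted toward the learner's current estimation error. They range over a set whose metric entropy is of order $d$, so that result leaves open whether $\widetilde O(\sqrt{dT\log N})$ holds for a fixed catalog. To our knowledge, no lower bound exceeding that rate by a polynomial factor was known.

Adaptive designs are also known to limit confidence intervals for regression (Khamaru et al., 2021; Lattimore, 2023), a question raised for kernels by Vakili et al. (2021). Such results do not imply regret lower bounds, because a policy need not form confidence intervals.

Our main result is the following.

**Theorem 1 (Informal).** *For $B\le(d/\log N)^{1/3}$,*
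$$\mathfrak R(d,N,B,T)=\widetilde\Theta\Big(\min\big\{\sqrt{NT},\ \sqrt{BdT\log N}\big\}\Big).$$
*In particular, under unrestricted adaptive availability the minimax regret is $\widetilde\Theta(\sqrt{NT})$ for all $d\le N\le d^{4/3}$.*

The first term is attained by treating the actions as unrelated sleeping arms (Kleinberg et al., 2010). The second is attained by restarting in every epoch. In this range, no policy improves on the better of these two by more than logarithmic factors.

### 1.3 Proof techniques

**Cancelling side effects with estimation error.** When $N\gg d$, raising the mean of one action necessarily moves the means of many others. A learner can pool these small side effects and locate the good action quickly.

To prevent this, we attach an extra coordinate $g_i$ to each item $i$ and put two variants of the item in the catalog, with coefficients $+1$ and $-1$ on $g_i$. The learner's estimate of $g_i$ has some error. The rule offers the variant for which a piece of this error cancels the side effect on item $i$.

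**Exact splitting of a Gaussian posterior.** We extract that piece by stopping a Brownian motion, as in Skorokhod's embedding. The piece has a prescribed length and a uniformly random sign, and the remainder is again Gaussian. The random sign acts as a one-time pad, so the offered variants reveal nothing about the good item. Each epoch becomes exactly an unstructured bandit.

**Reusing the extra coordinates.** With $q^3$ items in about $q^2$ dimensions and gap $\Delta$, the side effects have size about $\Delta/q$. Cancelling them in $q$ epochs uses variance about $\Delta^2/q$ from each $g_i$. This is the order of the variance that survives the rewards of those epochs. Hence $O(q^3)$ dimensions support $q^4$ effectively unrelated actions.

Two bookkeeping devices follow Jin (2026): disclosing the environment's draws to keep the posterior Gaussian, and measuring information by the trace of the precision matrix. Parallel copies of a hard instance, which we use for large $N$, also appear there.

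## 2 Instance design and main results

Fix unit vectors $y_1,\dots,y_k\in\mathbb R^m$, a number $\mu>0$, and $\kappa\in\{1,2\}$. We assume that for all $i\ne j$,
$$|\langle y_i,y_j\rangle|\le\mu,\qquad\text{with equality if }\kappa=1. \tag{1}$$
For $i\neq j$, choose an orthogonal map $Q_{ij}$ of $\mathbb R^\kappa$ such that
$$\langle Q_{ij}e,e\rangle=-\langle y_i,y_j\rangle/\mu\quad\text{for every unit vector }e. \tag{2}$$
This map is a sign when $\kappa=1$ and a rotation when $\kappa=2$. Put $Q_{jj}=I$.

**The catalog.** Fix integers $s,B\ge1$. There are $s$ *tracks*, and a pair $u=(l,i)\in[s]\times[k]$ is an *item*. The ambient space has two kinds of blocks:

- a *signal block* $\mathbb R^m$ for every track $l$ and epoch $b$;
- a *shared block* $\mathbb R^\kappa$ for every item, used in all epochs.

Its dimension is $s(Bm+\kappa k)$.

For a unit vector $w\in\mathbb R^\kappa$, let $a(l,b,i,w)$ equal $y_i$ on signal block $(l,b)$, equal $w$ on shared block $(l,i)$, and vanish elsewhere. The catalog consists of all vectors
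$$\frac1{\sqrt{2s}}\sum_{l=1}^s a_l,\qquad a_l=0\ \text{ or }\ a_l=a(l,b,i_l,w_l), \tag{3}$$
with the same $b$ in every track. These vectors lie in the unit ball. When $\kappa=1$ there are at most $B(2k+1)^s$ of them.

**The parameter.** Use $B$ epochs with lengths $n_b\in\{\lfloor T/B\rfloor,\lceil T/B\rceil\}$, and set
$$\Delta^2=10^{-10}\,\frac{Bsk}{T},\qquad \sigma^2=10^8B\mu^2\Delta^2,\qquad v=\frac{\sigma^2}{1000}. \tag{4}$$
We have not optimized the numerical constants.

Draw independent uniform *planted indices* $j_{l,b}\in[k]$, and let $\theta$ equal $\Delta y_{j_{l,b}}$ on signal block $(l,b)$. The part of $\theta$ on the shared blocks is an independent vector $g=(g_u)_u\sim\mathcal N(0,\sigma^2I)$. All of $\theta$ is drawn before play.

**The rule.** Algorithm 1 maintains a Gaussian law $\mathcal N(\hat g_b,\Sigma_b)$ for $g$. A set of items used as a subscript refers to all their coordinates. We write $\bar x$ for the part of $x$ on the shared blocks.

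> **Algorithm 1: the availability rule.**
>
> Start with $\hat g_1=0$ and $\Sigma_1=\sigma^2I$. For $b=1,\dots,B$:
>
> 1. Let $\mathcal I=\mathcal I_b$ be a largest set of items with $(\Sigma_b)_{\mathcal{II}}\succeq2vI$. Break ties in a fixed order. The set may be empty.
> 2. Let $(W_u)_{u\in\mathcal I}$ be standard Brownian motions in $\mathbb R^\kappa$ and let $Z\sim\mathcal N(0,(\Sigma_b)_{\mathcal{II}}-vI)$, all independent. Sample $(W,Z)$ from its conditional law given
> $$(W_u(v))_{u\in\mathcal I}+Z=(g-\hat g_b)_{\mathcal I}.$$
> 3. Put $\tau_u=v\wedge\inf\{\tau:\|W_u(\tau)\|_2=\mu\Delta\}$ and $\eta_u=W_u(\tau_u)$. The *live* items are $\mathcal L_b=\{u\in\mathcal I:\tau_u<v\}$.
> 4. For each live $u=(l,i)$, put $w_u=Q_{i,j_{l,b}}\,\eta_u/(\mu\Delta)$.
> 5. Throughout epoch $b$, offer all vectors (3) in which each $a_l$ is either $0$ or $a(l,b,i,w_{(l,i)})$ for a live item $(l,i)$.
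> 6. Replace the marginal law of $g_{\mathcal I}$ by $\mathcal N\big((\hat g_b)_{\mathcal I}+\eta,\ (\Sigma_b)_{\mathcal{II}}-\Gamma\big)$, where $\Gamma=\operatorname{diag}(\tau_uI_\kappa)$. Keep the conditional law of the other coordinates given $g_{\mathcal I}$.
> 7. Subtract the signal-block contribution from each reward of the epoch, leaving $\langle\bar x_t,g\rangle+\xi_t$. Apply Bayesian linear regression to these observations to obtain $(\hat g_{b+1},\Sigma_{b+1})$.

The rule uses only $\theta$, past actions and rewards, and its own randomness. All our lower bounds follow from the next theorem.

**Theorem 2.** *Assume (1), $k\ge16$, $B\le\min\{1/\mu,\sqrt k,T\}$ and $\mu\ln(16k)\le10^{-11}$. For every policy there is a parameter $\theta$ with $\|\theta\|_2\le sk/\sqrt T$ such that, under Algorithm 1,*
$$\mathbb E[R_T]\ge10^{-7}\,s\sqrt{BkT}.$$

An explicit family of equiangular vectors gives the formal version of Theorem 1.

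**Theorem 3.** *There is a universal $c>0$ with the following property. Let $2\le d\le N\le e^{cd}$, $T\ge d^2$, $B\geq 1$, and $\lambda=\ln N/\ln(d/\ln N)$. Then*
$$\mathfrak R(d,N,B,T)\ \ge\ c\sqrt{T\min\{N,\ Bd\lambda,\ d^{4/3}\lambda^{2/3}\}}.$$
*Conversely, $\mathfrak R(d,N,B,T)$ is at most both $O(\sqrt{NT\ln T})$ and $O(\sqrt{BdT\ln N\ln T})\cdot\operatorname{poly}(\log\log(NT))$.*

Theorem 3 has two consequences.

i. If $B\le(d/\ln N)^{1/3}$ or $N\le d^{4/3}$, the third term of the minimum can be dropped. Since $\lambda\ge\ln N/\ln d$, the bounds then match up to powers of $\log(dT)$.

ii. Let $B=T$, $N\ge d^2$ and $\rho=d/\ln N$. The lower bound exceeds $\sqrt{dT\ln N}$ by a factor of order $\rho^{1/6}/(\ln\rho)^{1/3}$. This factor stays bounded only when $\ln N$ is of order $d$, which is the infinite-armed regime of Li et al. (2021).

The next two corollaries concern infinite catalogs whose metric entropy is much smaller than their linear dimension.

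**Corollary 4 (Polynomial rewards).** *Fix a positive multiple $p$ of $3$. Let the actions be points $z$ of the unit ball of $\mathbb R^n$, with mean reward $\langle\Theta,z^{\otimes p}\rangle$ for an unknown tensor with $\|\Theta\|_F\le1$. For $n\ge n_0(p)$ and $T\ge n^{2p}$, the minimax regret under adaptive action sets is at least*
$$c_p\,n^{2p/3}(\ln n)^{-p/6}\sqrt T .$$

For oblivious sets, applying Li et al. (2019) to a net of each $D_t$ gives $\widetilde O(n^{(p+1)/2}\sqrt T)$. The gap is therefore polynomial for $p\ge6$.

**Corollary 5 (Kernel bandits).** *There is a $1$-Lipschitz feature map $\phi$ from $[0,1]$ to the unit ball of $\ell^2$ with the following property. Let the mean reward be $\langle\theta,\phi(z)\rangle$ with $\|\theta\|_2\le1$, and let*
$$\gamma_T=\sup_{z_1,\dots,z_T}\ln\det\Big(I+\sum_t\phi(z_t)\phi(z_t)^\top\Big).$$
*For infinitely many $T$, the minimax regret under adaptive action sets $D_t\subseteq[0,1]$ is at least $c\,T^{1/32}\sqrt{\gamma_TT/\ln T}$.*

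For oblivious sets, SupKernelUCB (Valko et al., 2013) on a net attains $\widetilde O(\sqrt{\gamma_TT})$.

Section 3 proves Theorem 2. Appendix B derives the other results from it.

## 3 Proof of Theorem 2

Fix a policy. Until the last step, probabilities include the random draw of $\theta$.

### 3.1 Splitting the Gaussian posterior

We first isolate Steps 2 and 3 of Algorithm 1.

**Lemma 6.** *Let $S\succeq2vI$. Let $(W_u)$ be standard Brownian motions in $\mathbb R^\kappa$ and let $Z\sim\mathcal N(0,S-vI)$, all independent. Put $G=(W_u(v))_u+Z$, so that $G\sim\mathcal N(0,S)$. Define $\tau,\eta,\Gamma$ as in Algorithm 1, and put $\zeta=G-\eta$. Then:*

*(a) Given $(\tau,\eta)$, we have $\zeta\sim\mathcal N(0,S-\Gamma)$, and $S-\Gamma\succeq vI$.*

*(b) Given $\tau$, the vectors $\eta_u/(\mu\Delta)$ with $\tau_u<v$ are independent, uniform on the unit sphere, and independent of $\zeta$.*

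*(c) $\kappa\,\mathbb E[\tau_u]\le\mu^2\Delta^2$.*

*Proof.* Condition on the stopped paths. By the strong Markov property, the increments $W_u(v)-W_u(\tau_u)$ are independent with laws $\mathcal N(0,(v-\tau_u)I_\kappa)$. Adding $Z$ gives the law in (a). The matrix inequality holds because $\Gamma\preceq vI$.

The law in (a) depends only on $\tau$, so $\zeta$ and $\eta$ are independent given $\tau$. The pairs $(\tau_u,\eta_u)$ are independent across $u$. Applying an orthogonal map to $W_u$ preserves both its law and $\tau_u$. Hence the law of $\eta_u$ given $\tau_u$ is orthogonally invariant. Since $\|\eta_u\|_2=\mu\Delta$ when $\tau_u<v$, part (b) follows.

Finally, apply optional stopping to the martingale $\|W_u(t)\|_2^2-\kappa t$ at the bounded time $\tau_u$. This gives $\kappa\,\mathbb E[\tau_u]=\mathbb E\|\eta_u\|_2^2\le\mu^2\Delta^2$. ∎

Let $\mathcal H_b$ be the $\sigma$-field generated by the policy's seed and by the actions, rewards, planted indices and pairs $(\tau,\eta)$ of all epochs before $b$. It contains everything the learner has seen before epoch $b$.

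**Lemma 7.** *Given $\mathcal H_b$, the vector $g$ has law $\mathcal N(\hat g_b,\Sigma_b)$, and the planted indices of epochs $b,\dots,B$ are i.i.d. uniform and independent of $g$. Moreover,*
$$\Sigma_{b+1}^{-1}=\Sigma_b^{-1}+E_b+\sum_{t\in\text{epoch }b}\bar x_t\bar x_t^\top,\qquad E_b\succeq0,\qquad \mathbb E[\operatorname{tr}E_b]\le\frac{sk\mu^2\Delta^2}{v^2}. \tag{5}$$

*Proof.* The first claim holds for $b=1$ by construction. Assume it for $b$, condition on $\mathcal H_b$, and write $S=(\Sigma_b)_{\mathcal{II}}$.

We have $(g-\hat g_b)_{\mathcal I}\sim\mathcal N(0,S)$. After averaging over $g$, the pair $(W,Z)$ from Step 2 therefore has exactly the law in Lemma 6. Its draw depends on $\theta$ only through $g_{\mathcal I}$.

Now reveal $\tau$, $\eta$ and the planted indices of epoch $b$. By Lemma 6(a), the law of $g_{\mathcal I}$ becomes the one in Step 6. The conditional law of the remaining coordinates given $g_{\mathcal I}$ does not change. Thus $g$ is still Gaussian, and its precision matrix increases by
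$$E_b=(S-\Gamma)^{-1}-S^{-1}\succeq0$$
on the coordinates of $\mathcal I$, and by zero elsewhere. Since $S-\alpha\Gamma\succeq vI$ for $\alpha\in[0,1]$,
$$\operatorname{tr}E_b=\int_0^1\operatorname{tr}\big[\Gamma(S-\alpha\Gamma)^{-2}\big]\,d\alpha\le\frac{\operatorname{tr}\Gamma}{v^2}.$$
Lemma 6(c) gives $\mathbb E[\operatorname{tr}\Gamma]\le sk\mu^2\Delta^2$.

The revealed variables determine the action set of epoch $b$ and its signal blocks. Each action is a function of these variables, $\mathcal H_b$ and earlier rewards. Observing the epoch therefore multiplies the density of $g$ by the Gaussian likelihood of the observations $\langle\bar x_t,g\rangle+\xi_t$. This is Step 7, and it adds $\sum_t\bar x_t\bar x_t^\top$ to the precision.

Nothing generated so far depends on the planted indices of later epochs, which completes the induction. ∎

### 3.2 Regret lower bound in a single epoch

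In epoch $b$, put $\zeta=(g-\hat g_b)_{\mathcal I}-\eta$. Let $\mathcal G_b$ be generated by $\mathcal H_b$, $\tau$, $\zeta$ and $(w_u)_{u\in\mathcal L_b}$. It determines the action set of the epoch. We use $\mathcal G_b$ only in this subsection. In particular, $\zeta$ is not included in $\mathcal H_{b+1}$.

The next lemma shows that all side effects of the planted item cancel.

**Lemma 8.** *Given $\mathcal G_b$, the indices $j_{1,b},\dots,j_{s,b}$ are independent and uniform on $[k]$. There are $\mathcal G_b$-measurable numbers $\beta_u$ such that, for every live $u=(l,i)$,*
$$\langle a(l,b,i,w_u),\theta\rangle=\beta_u+(1+\mu)\Delta\cdot\mathbf 1\{i=j_{l,b}\}. \tag{6}$$

*Proof.* By Lemma 7, the planted indices of epoch $b$ are independent of $(\mathcal H_b,\tau,\eta,\zeta)$. Condition on $\mathcal H_b$, $\tau$ and these indices. Each $w_u$ is then a fixed orthogonal image of $\eta_u/(\mu\Delta)$.

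By Lemma 6(b), the $w_u$ are independent, uniform on the unit sphere, and independent of $\zeta$. Hence the conditional law of $(w,\zeta)$ does not depend on the indices. This proves the first claim.

Next put $\beta_u=\langle w_u,(\hat g_b)_u+\zeta_u\rangle$ and $j=j_{l,b}$. Then
$$\langle a(l,b,i,w_u),\theta\rangle=\Delta\langle y_i,y_j\rangle+\langle w_u,\eta_u\rangle+\beta_u.$$
If $i\ne j$, equation (2) gives $\langle w_u,\eta_u\rangle=-\Delta\langle y_i,y_j\rangle$. If $i=j$, then $\langle w_u,\eta_u\rangle=\mu\Delta$. Both cases agree with (6). ∎

We can now apply the classical multi-armed bandit argument of Auer et al. (2002).

**Lemma 9.** *In each track, the expected number of rounds of epoch $b$ in which the planted item is chosen is at most $n_b/12$.*

*Proof.* Fix a track $l$. Condition on $\mathcal G_b$ and on the epoch's planted indices in the other tracks. By Lemma 8, $j_{l,b}$ is uniform. Its only effect on the epoch is to add
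$$\delta=(1+\mu)\Delta/\sqrt{2s}$$
to the reward whenever item $(l,j_{l,b})$ is chosen.

Let $\mathbb P_j$ be the law of the epoch when $j_{l,b}=j$, and let $\mathbb P_0$ be its law with this bonus removed. Let $C_j$ count the choices of item $(l,j)$, so that $C_j=0$ if the item is not live. Lemma 12 gives
$$\mathbb E_j[C_j]\le\mathbb E_0[C_j]+\frac{n_b\delta}{2}\sqrt{\mathbb E_0[C_j]}.$$
Since $\sum_jC_j\le n_b$, averaging over $j$ and applying Jensen's inequality yields
$$\frac1k\sum_{j=1}^k\mathbb E_j[C_j]\le n_b\Big(\frac1k+\frac\delta2\sqrt{\frac{n_b}k}\Big).$$
We have $\delta^2\le2\Delta^2/s$ and $n_b\le2T/B$, so (4) gives $\delta^2n_b/k\le4\cdot10^{-10}$. The bracket is at most $1/16+10^{-5}\le1/12$. ∎

### 3.3 The information budget, and putting everything together

It remains to show that the learner cannot exhaust the uncertainty in the shared blocks.

**Lemma 10.** *For every epoch $b$, $\mathbb E|\mathcal L_b|\ge sk/3$.*

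*Proof.* Let $d_g=\kappa sk$ be the dimension of $g$, and put $\Phi_b=\sigma^2\operatorname{tr}(\Sigma_b^{-1})-d_g$. By (5), $\Sigma_b\preceq\sigma^2I$, and hence $\Phi_b\ge0$. From (4) and $B\mu\le1$,
$$\sigma^2T=10^{-2}(B\mu)^2sk\le sk/100. \tag{7}$$
Summing (5) over earlier epochs and using $\|\bar x_t\|_2\le1$, we obtain
$$\mathbb E[\Phi_b]\le\frac{\sigma^2Bsk\mu^2\Delta^2}{v^2}+\sigma^2T\le\frac{sk}{100}+\frac{sk}{100}\le\frac{d_g}{50}.$$
By Markov's inequality, $\Phi_b\le d_g/10$ with probability at least $4/5$. On this event, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}\Sigma_b\ge\frac{d_g^2}{\operatorname{tr}(\Sigma_b^{-1})}\ge\frac{\sigma^2d_g}{1.1}.$$

Apply Lemma 11 with $\epsilon=0.95$. Since $d_g\ge16$, it provides at least $\lfloor0.82\,d_g\rfloor\ge3d_g/4$ coordinates on which the principal submatrix of $\Sigma_b$ is at least
$$\frac{0.05^2\sigma^2}{1.1}\,I\succeq2vI .$$
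At most $d_g/4\le sk/2$ items have a coordinate outside this set. So $|\mathcal I_b|\ge sk/2$ on this event.

Given $\mathcal H_b$, Lemma 6(c) and Markov's inequality show that an item of $\mathcal I_b$ fails to be live with probability at most $\mu^2\Delta^2/v\le10^{-5}$. Therefore
$$\mathbb E|\mathcal L_b|\ge\tfrac45\cdot\tfrac{sk}2\cdot(1-10^{-5})\ge\tfrac{sk}3 .\qquad∎$$

*Proof of Theorem 2.* Let $M_l\le T$ be the number of rounds in which the planted item of track $l$ is live but is not chosen. By Lemma 8, the expected number of tracks whose planted item is live in epoch $b$ equals $\mathbb E|\mathcal L_b|/k$. Lemmas 9 and 10 give
$$\sum_{l=1}^s\mathbb E[M_l]\ge\sum_{b=1}^Bn_b\Big(\frac s3-\frac s{12}\Big)=\frac{sT}4. \tag{8}$$

Define the events
$$F=\{\|\theta\|_2\le sk/\sqrt T\},\qquad F_l=\{\max_i\|g_{(l,i)}\|_2\le\Delta/8\}.$$
By (4), (7) and $B^2\le k$,
$$\mathbb E\|\theta\|_2^2=sB\Delta^2+\kappa sk\sigma^2\le(10^{-10}+0.02)\frac{(sk)^2}T .$$
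Markov's inequality gives $\Pr(F^c)\le1/16$.

Since $\kappa\le2$, we have $\Pr(\|g_u\|_2>z)\le e^{-z^2/(2\sigma^2)}$. Using $B\mu\le1$ and the assumption on $\mu$,
$$\Pr(F_l^c)\le k\exp\Big(-\frac{\Delta^2}{128\sigma^2}\Big)\le k\exp\Big(-\frac{10^{-11}}\mu\Big)\le\frac1{16}.$$

The action set is a product over tracks, so the regret of a round is a sum of $s$ nonnegative terms. On $F_l$, the planted item of track $l$ has $\langle a_l,\theta\rangle\ge7\Delta/8$. Every other option in that track has $\langle a_l,\theta\rangle\le\mu\Delta+\Delta/8\le3\Delta/8$. Thus, on $F_l$, each round counted by $M_l$ contributes at least $\Delta/(2\sqrt{2s})$ to the regret. By (8),
$$\mathbb E[R_T\mathbf 1_F]\ge\frac{\Delta}{2\sqrt{2s}}\sum_{l=1}^s\Big(\mathbb E[M_l]-\frac T8\Big)\ge\frac{\Delta T\sqrt s}{16\sqrt2}\ge10^{-7}s\sqrt{BkT}.$$
Hence some $\theta$ with $\|\theta\|_2\le sk/\sqrt T$ has expected regret at least this large. ∎

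## 4 Conclusions

The $\sqrt{dT\log N}$ rate for linear bandits fails by a polynomial factor once availability can react to rewards. This holds even if every feature vector is known in advance and the action set changes only $d^{1/3}$ times. Our bounds are tight up to logarithms when $N\le d^{4/3}$ or $B\le(d/\log N)^{1/3}$.

Two questions remain open. For larger polynomial-size catalogs with unrestricted changes, we have not determined the exponent of $d$, which lies between our $2/3$ and Jin's $3/4$. Also, our rule chooses among exponentially many subsets of the catalog. We do not know whether adaptivity is harmful when the action set must come from a known list of polynomially many contexts.

## Appendix A. Useful tools

The first tool is the restricted invertibility theorem of Bourgain and Tzafriri (1987). We use the form in Spielman and Srivastava (2012, Theorem 2), applied to $\Sigma^{1/2}$ and the standard basis.

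**Lemma 11.** *Let $\Sigma$ be a positive definite $n\times n$ matrix and let $0<\epsilon<1$. There is a set $J\subseteq[n]$ with*
$$|J|\ge\Big\lfloor\epsilon^2\frac{\operatorname{tr}\Sigma}{\|\Sigma\|_{\mathrm{op}}}\Big\rfloor\qquad\text{and}\qquad\Sigma_{JJ}\succeq(1-\epsilon)^2\,\frac{\operatorname{tr}\Sigma}{n}\,I .$$

The second tool is the usual change of measure for bandits (Lattimore and Szepesvári, 2020, Chapter 15).

**Lemma 12.** *Run one policy for $n$ rounds on two bandits with standard Gaussian noise. Suppose their means differ by $\delta>0$ on a set of actions and agree elsewhere. If $C$ counts the plays of that set, then*
$$\mathbb E_1[C]\le\mathbb E_0[C]+\frac{n\delta}2\sqrt{\mathbb E_0[C]} .$$

*Proof.* The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\delta^2\,\mathbb E_0[C]/2$. Apply Pinsker's inequality and $0\le C\le n$. ∎

## Appendix B. Omitted proofs in Section 2

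The following vectors combine the mutually unbiased bases of Wocjan and Beth (2005) with de Caen's (2000) device of adding one coordinate per basis.

**Lemma 13.** *If $q$ is a power of two, there are $q^3$ unit vectors in $\mathbb R^{q^2+q}$ whose pairwise inner products are all $\pm1/(q+1)$.*

*Proof.* Index the coordinates by $\mathbb F_q\sqcup\mathbb F_q^2$. The additive group of $\mathbb F_q$ has $q$ characters $\chi$, which are $\pm1$-valued and pairwise orthogonal. For $\alpha,\beta\in\mathbb F_q$, define
$$y_{\alpha,\beta,\chi}=\frac1{\sqrt{q+1}}\Big(e_\alpha+\sum_{z\in\mathbb F_q}\chi(z)\,e_{(z,\ \alpha z+\beta)}\Big).$$
Consider two distinct triples. If their slopes $\alpha$ agree, the two sums are orthogonal, because either the lines are disjoint or the characters differ. The inner product is then $1/(q+1)$. If their slopes differ, the lines meet in exactly one point, and the inner product is $\pm1/(q+1)$. ∎

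For all large $q$, these vectors satisfy the assumptions of Theorem 2 with $\kappa=1$, $k=q^3$, $\mu=1/(q+1)$ and any $B\le\min\{q,T\}$. The resulting instance has dimension at most $3sq^3$.

### Proof of Theorem 3

*Lower bound.* Put $\rho=d/\ln N\ge1/c$. For small $c$ the assumptions force $d$ to be large, and
$$\lambda\ge1,\qquad d/\lambda=\rho\ln\rho,\qquad\rho^\lambda=N .$$
Let $s=\max\{1,\lfloor\lambda/4\rfloor\}$, so that $\lambda/8\le s\le\lambda$. Let $q$ be the largest power of two with $3sq^3\le d$. Then
$$q^3>\frac d{24s}\ge\frac d{24\lambda},$$
so $q$ is large enough for Theorem 2 when $c$ is small. Use Lemma 13 with $B'=\min\{B,q,\lfloor N/d\rfloor\}$ epochs, and pad the dimension to $d$ with zero coordinates.

We check that the catalog has at most $N$ elements.

- If $s=1$, its size is at most $B'(2q^3+1)\le B'd\le N$.
- If $s\ge2$, then $3q^3\le d/s\le8\rho\ln\rho\le\rho^2$. Its size is at most $\rho^{2s+2}\le\rho^{4s}\le\rho^\lambda=N$.

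Theorem 2 gives a parameter of norm at most $sq^3/\sqrt T\le1$ with regret at least
$$10^{-7}\sqrt{s\,B'\,(sq^3)\,T}\ \ge\ 10^{-7}\sqrt{\lambda B'dT/192}.$$
Since $B'\ge\min\{B,(d/(24\lambda))^{1/3},N/(2d)\}$ and $\lambda\ge1$, the lower bound follows.

*First upper bound.* We may assume $N\le T$, because $R_T\le2T$. With probability at least $1-2/T$, for every action and every $n$, the average of its first $n$ rewards is within $\sqrt{6\ln T/n}$ of its mean. This holds whatever the rule does.

Play an available action with the largest upper confidence bound, giving priority to unplayed actions. On the event above, the $(n+1)$-st play of an action has regret at most $2\sqrt{6\ln T/n}$. Summing and applying the Cauchy–Schwarz inequality gives
$$\mathbb E[R_T]\le2N+4\sqrt{6NT\ln T}+4 .$$

*Second upper bound.* Li et al. (2019) give a policy for oblivious sets of at most $N$ actions. Over $n\le T$ rounds, its expected regret is $O(\sqrt{dn\ln N\ln T})\cdot\operatorname{poly}(\log\log(NT))$. Restart this policy in each epoch. Conditionally on the past and on the offered set, the epoch is an oblivious problem. Sum over epochs using $\sum_b\sqrt{n_b}\le\sqrt{BT}$. ∎

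### Proof of Corollary 4

Write $p=3h$, $n'=\lfloor n/(4h+2)\rfloor$ and $k=(n')^{3h}$. Apply Hoeffding's inequality and a union bound to normalized random sign vectors. This gives unit vectors $f_1,\dots,f_k\in\mathbb R^{n'}$ with $\langle f_i,f_j\rangle^2\le4\ln k/n'$ for $i\ne j$. Take
$$y_i=f_i^{\otimes2h},\qquad\mu=(4\ln k/n')^h,\qquad\kappa=2,\qquad s=1,\qquad B=\lfloor1/\mu\rfloor .$$
For large $n$ we have $1\le B\le(n')^h\le\sqrt k$, and all assumptions of Theorem 2 hold.

Label the epochs by distinct tuples $(b_1,\dots,b_h)\in[n']^h$ and the items by tuples $(i_1,\dots,i_{3h})\in[n']^{3h}$. Represent the zero action by $z=0$, and the action $a(1,b,i,w)/\sqrt2$ by
$$z=\frac1{\sqrt{4h+1}}\big(f_i;\ e_{b_1};\dots;e_{b_h};\ w\otimes e_{i_1};\ e_{i_2};\dots;e_{i_{3h}}\big).$$
This is a unit vector with $(4h+2)n'\le n$ coordinates, and the representation is one-to-one.

The signal part of $a(1,b,i,w)$ is $e_{b_1}\otimes\dots\otimes e_{b_h}\otimes f_i^{\otimes2h}$. Its shared part is $(w\otimes e_{i_1})\otimes e_{i_2}\otimes\dots\otimes e_{i_{3h}}$. These are two fixed, disjoint blocks of entries of $(4h+1)^{p/2}z^{\otimes p}$.

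The parameter $\theta$ from Theorem 2 therefore corresponds to a tensor $\Theta$ that gives the same mean rewards and satisfies
$$\|\Theta\|_F\le(4h+1)^{p/2}\,k/\sqrt T\le n^p/\sqrt T\le1 .$$
The regret is at least $10^{-7}\sqrt{BkT}\ge c_p\,n^{2h}(\ln n)^{-h/2}\sqrt T$. ∎

### Proof of Corollary 5

Let $q_1$ be a large power of two and put $q_{\nu+1}=q_\nu^2$. For $q=q_\nu$, let $\mathcal X_\nu$ be the catalog built from Lemma 13 with $s=1$ and $B=q$. It contains $0$, has at most $3q^4$ points, and has dimension at most $3q^3$.

Place the scaled catalogs $q_\nu^{-5}\mathcal X_\nu$ in mutually orthogonal subspaces of $\ell^2$. The $\nu$-th scaled catalog is visited by a polygonal loop from the origin of length at most $6/q_\nu$. These lengths sum to less than $1$. Let $\phi$ traverse the loops in order at unit speed and then remain at the origin. This map is $1$-Lipschitz.

Fix $\nu$, and take $q=q_\nu$ and $T=q^{16}$. Assign one preimage in $[0,1]$ to each point of $q^{-5}\mathcal X_\nu$, and run Algorithm 1 on these preimages. After multiplication by $q^5$, the parameter from Theorem 2 has norm at most $q^5q^3/\sqrt T=1$. The regret is at least $10^{-7}q^2\sqrt T$.

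Every $\phi(z)$ lies in a single subspace, so the matrix defining $\gamma_T$ is block diagonal. The first $\nu$ blocks have total dimension at most $6q^3$ and contribute at most $6q^3\ln(1+T)$. Since $\ln\det(I+A)\le\operatorname{tr}A$ for $A\succeq0$, the later blocks contribute at most $Tq^{-20}\le1$.

Thus $\gamma_T\le7q^3\ln(1+T)$, and the regret is at least $c\sqrt q\,\sqrt{\gamma_TT/\ln T}$. Finally, $\sqrt q=T^{1/32}$. ∎
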